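\documentclass[aps,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{amsthm,amsfonts,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Smoothness Determines the Advantage of Quantum Examples in Perceptron Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when superpositions of training examples speed up perceptron learning on data that are not separable. If learning with errors is hard, then coming within $\epsilon$ of the best perceptron in $D$ dimensions takes time $D^{\epsilon^{-2+o(1)}}$ from classical examples, even for Gaussian inputs. We give an algorithm that does so in quasi-polynomial time from quantum examples, for every unknown subgaussian distribution that has been perturbed by Gaussian noise of constant variance. It also learns two-layer networks. If the log-density has only $s$ bounded derivatives, the time is $(D/\epsilon)^{O(\epsilon^{-16/s})}$. Under the same assumption the order $1/s$ is optimal, even for log-concave densities close to the Gaussian. Finally, we prove that in the standard agnostic model, where label noise is stored in the amplitudes, quantum examples from a known diffuse marginal can be replaced by classical ones at polynomial cost, for every concept class.
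\end{abstract}
\maketitle

\section{Introduction}
A central question in quantum machine learning is whether access to data in superposition makes a standard learning problem substantially easier. Wiebe, Kapoor and Svore posed it for the perceptron~\cite{WKS}. They obtained a quadratic speedup in the number of training vectors, and they proposed drawing weight vectors from a Gaussian and searching among them. In high dimension such a draw is far less likely to separate the data than they claimed~\cite{SRDK}. Moreover, linear programming already handles separable data in polynomial time. A superpolynomial advantage has to be sought where the perceptron is hard to train, namely on data that are not separable.

There the goal is to come within $\epsilon$ of the error of the best perceptron. With classical examples this takes time $D^{O(1/\epsilon^2)}$ for Gaussian inputs~\cite{KKMS,DGJSV}, which is essentially optimal if learning with errors (LWE) is hard~\cite{DKR,Tie}. For subgaussian inputs perturbed by Gaussian noise of scale $\sigma$, time $D^{\poly(1/\sigma\epsilon)}$ suffices~\cite{KKM,CKKMS}. With membership queries and Gaussian inputs, time $\poly(D)2^{\poly(1/\epsilon)}$ suffices~\cite{DKKTZ}. On the quantum side, a quartic saving is known for noiseless Gaussian perceptrons~\cite{KNW}, and periodic neurons can be learned under several specific distributions~\cite{LGM}. A recent survey lists efficient quantum agnostic learning of perceptrons as an open problem~\cite[Open Problem 17]{Cha}.

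We show that the answer is governed by the smoothness of the amplitudes. Say that a learner has \emph{exponent} $a$ if it runs in time $(D/\epsilon)^{O(\epsilon^{-a})}$. Our results are the last three rows below. The lower bounds assume that LWE is hard for quantum computers.
\begin{center}
\begin{tabular}{l|l|l}
Examples & Input distribution & Best exponent\\ \hline
classical & Gaussian & $2$ \cite{KKMS,DGJSV,DKR}\\
quantum & unknown, perturbed by Gaussian noise & any $a>0$ (quasi-polynomial time)\\
quantum & unknown, $s$ bounded derivatives & $\Theta(1/s)$\\
quantum, coherent label noise & Gaussian & $2$
\end{tabular}
\end{center}
The last row comes from an unconditional simulation theorem that holds for every concept class. It also gives a negative answer to the problem in~\cite{Cha}, provided that noisy parity is hard for quantum computers.

Our algorithm keeps the idea of drawing weight vectors from a Gaussian, but it first locates the center of that Gaussian by measuring examples in the Fourier basis. The combination of Fourier sampling with boosting is due to Bshouty and Jackson~\cite{BJ}; see also~\cite{ADGO}. Our lower bounds rest on a central limit principle: if a state is a sum of many small independent pieces, a quantum algorithm sees only their mean and covariance. We build examples whose mean carries no information and whose covariance can be reproduced from classical data.

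Section~\ref{sec:bg} sets up the models. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:sim} gives the simulation theorems and lower bounds. The lemmas are proved in the appendix.

\section{Background}\label{sec:bg}
\subsection{Perceptrons and Agnostic Learning}
A perceptron is a function $\sign(\ip wx-t)$ on $\R^D$, where $\sign(0)=1$. A hypothesis $h$ is a classical circuit, possibly randomized, and $\err(h)=\Pr[h(x)\ne y]=(1-\E[yh])/2$. Its \emph{excess error} is $\err(h)$ minus the infimum of the errors of all perceptrons. Nothing is assumed about the labels $y\in\{\pm1\}$.

A \emph{two-layer network of weight $A$} is a sum $F=\sum_j a_jh_j$ of perceptrons with $\sum_j|a_j|\le A$. We measure its quality by
\[
\ell(F)=\tfrac12\E\big[\max(1,|F|)-yF\big].
\]
For a single perceptron, $\ell(F)=\err(F)$. If $yF\ge1$ always, then $\ell(F)=0$. For instance, labels given by an intersection of $J$ halfspaces admit such an $F$ with $A\le 2J$.

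A density $p$ on $\R^D$ is \emph{subgaussian} if $\E|\ip ux|^m\le m^{m/2}$ for all unit $u$ and all $m\ge2$. We use two notions of regularity, each with a scale $\sigma\in(0,1]$.
\begin{itemize}
\item $p$ is \emph{$\sigma$-smoothed} if it is the law of $z+\sigma g$, where $z$ is arbitrary and $g$ is an independent standard Gaussian.
\item For an integer $s\ge2$, $p$ is \emph{$(s,\sigma)$-smooth} if $\log p\in C^s$ and $\|\nabla^j\log p\|\le\sigma^{-j}$ everywhere for $2\le j\le s$. The norm is the spectral norm of the tensor arranged as a $D^{\lfloor j/2\rfloor}\times D^{\lceil j/2\rceil}$ matrix.
\end{itemize}
Neither notion requires independent coordinates or log-concavity.

By \emph{the LWE assumption} we mean the sub-exponential assumption of~\cite{DKR}, made for quantum algorithms. It says that for every $\delta>0$, LWE in dimension $n$ with polynomial modulus and noise of order $\sqrt n$ cannot be solved in time $2^{O(n^{1-\delta})}$ with advantage $2^{-O(n^{1-\delta})}$. The reduction in~\cite{DKR} only transforms samples, so it applies to quantum algorithms.

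\begin{fact}[{\cite[Theorem 3.1]{DKR}, with $k=\Theta(D)$}]\label{fact}
Make the LWE assumption and let $\delta>0$. Given classical examples with standard Gaussian $x$, no algorithm running in time $2^{O(D^{1-\delta})}$ distinguishes with constant advantage between independent uniform labels and labels for which some perceptron has error $\frac12-\Omega(1/\sqrt{D\log D})$.
\end{fact}

\subsection{Quantum Examples and Fourier Sampling}
For a density $p$ and a measurable labeling $y:\R^D\to\{\pm1\}$, a \emph{quantum example}~\cite{BJ} is
\begin{equation}\label{eq:ex}
\Psi=\int\sqrt{p(x)}\,\ket x\ket{y(x)}\,dx\in L^2(\R^D)\otimes\mathbb C^2 .
\end{equation}
Our algorithm also allows the function $y$ to be random and redrawn for each example, as in~\cite{CHINS}. This covers every joint law of $(x,y)$ with marginal $p$. The agnostic model of Arunachalam and de Wolf~\cite{AW} instead stores random labels in the amplitudes:
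\begin{equation}\label{eq:coh}
\Psi=\int\sum_{y=\pm1}\sqrt{p(x)\Pr[y\mid x]}\,\ket x\ket y\,dx .
\end{equation}
We call this an example with \emph{coherent label noise}. On a finite domain the integrals become sums. In both models, measuring the state gives a classical example. We write $\ket\pm=(\ket{{+1}}\pm\ket{{-1}})/\sqrt2$.

Coordinates are stored in binary, and a learner running in time $T$ acts only on digits of weight between $2^{-T}$ and $2^T$. Its hypothesis has at most $T$ bits and can be evaluated in time $T$. We suppress rounding and overflow errors, which are exponentially small in the number of digits used.

Our algorithm needs only copies of $\Psi$. Our lower bounds also allow controlled calls to
\[
U_\Psi=\openone-(e-\Psi)(e-\Psi)^\dagger ,
\]
where $e$ is a blank unit vector orthogonal to all examples. This unitary maps $e$ to $\Psi$ and is its own inverse, so it supplies copies and permits amplitude amplification.

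Let $\hat\phi$ be the unitary Fourier transform of a state $\phi\in L^2(\R^D)$. Given $\rho\ge1$, let $\lambda$ be the largest power of two below $1/\rho$. Adding $\lambda$ to $x_j$ is an operation on leading digits, and it multiplies $\hat\phi(\xi)$ by $e^{-i\lambda\xi_j}$. Apply phase estimation to these $D$ commuting shifts, each with accuracy $\lambda/\sqrt D$ and failure probability $1/(2D)$. We call this \emph{Fourier sampling}. It costs $\poly(D,\log\rho)$ gates. Its outcome is distributed as a noisy reading $\tilde\xi$ of a vector $\xi\sim|\hat\phi|^2$. Conditioned on any $\xi$ with $\|\xi\|\le\rho$, we have $\|\tilde\xi-\xi\|\le1$ with probability at least $1/2$.

\subsection{Moment Certificates}
We use sum-of-squares moment bounds in the manner of~\cite{KS,HL}. Let $\mathcal L_k$ be the set of linear functionals $L$ on real forms of degree $2k$ in $u\in\R^D$ such that $L(\|u\|^{2k})\le1$ and $L(q^2)\ge0$ for all forms $q$ of degree $k$. Evaluation at a unit vector is one example. Linear optimization over $\mathcal L_k$ is a semidefinite program of size $D^{O(k)}$. Put
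\[
|v|_L=L(\ip uv^{2k})^{1/2k}.
\]
The matrix $L(u^{\otimes k}(u^{\otimes k})^T)$ is positive semidefinite with trace at most $1$. Hence
\begin{equation}\label{eq:frob}
|L(\ip{X}{u^{\otimes 2k}})|\le\|X\|_F\quad\text{for every tensor }X,
\end{equation}
and in particular $|v|_L\le\|v\|$. Also, $|\cdot|_L$ is a seminorm. Indeed, for $0<t<1$ the binary form $t^{1-2k}a^{2k}+(1-t)^{1-2k}b^{2k}-(a+b)^{2k}$ is nonnegative and is therefore a sum of squares. Substituting linear forms for $a$ and $b$, applying $L$ and optimizing $t$ gives the triangle inequality.

\section{Fourier sampling perceptron}\label{sec:alg}
Write $\psi=\sqrt p$. Multiplying $\psi$ by $e^{i\ip\theta x}$ translates its Fourier transform by $\theta$. So if the labels correlate with this wave, a noticeable fraction of the Fourier samples of $y\psi$ look like $\theta$ plus noise drawn from $|\hat\psi|^2$. The noise distribution is unknown, its samples may have length of order $\sqrt D$, and the other samples are arbitrary. What makes $\theta$ recoverable is that the noise is small in each direction.

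We say that $p$ has \emph{width $B\ge1$ at order $k$} if $\psi$ has square-integrable derivatives up to order $k$ and
\[
\int|\xi|_L^{2k}\,|\hat\psi(\xi)|^2d\xi\le B^{2k}\qquad\text{for all }L\in\mathcal L_k .
\]
For such a $p$ and a threshold $0<\tau\le\min(1/B,1/400)$, define
\begin{equation}\label{eq:par}
\Xi=\frac B{\tau^2},\qquad R=162B\Big(\frac{32}{\tau^2}\Big)^{2/k},\qquad
m=\Big\lceil4e^2R^2+\log_2\frac4\tau\Big\rceil,\qquad \eta=\frac14\Big(\frac\tau{4D}\Big)^m .
\end{equation}
Algorithm~\ref{alg:1} maintains a real function $H$, its clipped version $P=\max(-1,\min(1,H))$, and the residual $r=(y-P)/2$. It looks for frequencies at which
\[
\Gamma(w)=\E\big[r\,e^{-i\ip wx}\big]
\]
is large. The state $r\psi$ is obtained from an example as follows. First accept with amplitude $|y-P(x)|/2$, using a controlled rotation. Then measure the label in the $\ket\pm$ basis and accept on $\ket-$. Since $y|y-P|=y-P$, the unnormalized accepted state is $r\psi/\sqrt2$.

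\begin{algorithm}[t]
\caption{Fourier sampling perceptron training}\label{alg:1}
\begin{algorithmic}
\STATE $H\gets0$.
\FOR{at most $\lceil1/\eta^2\rceil$ rounds}
\STATE $\mathcal G\gets\{-\sign H\}$.
\FOR{$j=1,\ldots,K$}
\STATE Fourier sample copies of $r\psi$ and decode a center $c$ (Lemma~\ref{lem:center}).
\STATE Draw $w\sim\mathcal N(c,\frac\tau{4D}\openone)$ and add $\pm\cos\ip wx$ and $\pm\sin\ip wx$ to $\mathcal G$.
\ENDFOR
\STATE Estimate $\E[rg]$ within $\eta/4$ for each $g\in\mathcal G$, using fresh measured examples.
\STATE If some estimate is at least $3\eta/2$, set $H\gets H+\eta g$ for that $g$. Otherwise return $\sign H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p$ be an unknown subgaussian density, let $A\ge1$ and $\epsilon,\sigma\in(0,1]$, and put $Q=2A/(\epsilon\sigma)$. Suppose that $p$ is $\sigma$-smoothed or $(s,\sigma)$-smooth. Given quantum examples~\eqref{eq:ex} with arbitrary labels, Algorithm~\ref{alg:1} returns, with probability at least $2/3$, a hypothesis $h$ such that
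\[
\err(h)\le\ell(F)+\epsilon\quad\text{for every two-layer network $F$ of weight $A$.}
\]
In particular, $h$ has excess error at most $\epsilon$. The running time is
\[
(DQ)^{O(\sigma^{-2}\log^3Q)}\ \text{ in the smoothed case},\qquad
(DQ)^{O_s(\sigma^{-2}Q^{16/s})}\ \text{ in the smooth case}.
\]
\end{theorem}

Thus for constant $\sigma$, intersections of polynomially many halfspaces are also learned in quasi-polynomial time. The proof uses four lemmas. The first converts regularity into width.

\begin{lemma}\label{lem:width}
A $\sigma$-smoothed density has width $2k^{3/2}/\sigma$ at every order $k$. A subgaussian $(s,\sigma)$-smooth density has this width at order $k=s$.
\end{lemma}

In the next three lemmas, $p$ is subgaussian with width $B$ at order $k$, and the parameters are those of~\eqref{eq:par}. Two of them show that the inner loop finds a useful frequency whenever there is one.

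\begin{lemma}\label{lem:center}
Suppose that $|\Gamma(\theta)|\ge\tau$ and $\|\theta\|\le\Xi$. With $(D/\tau)^{O(k)}$ examples, operations and evaluations of $P$, one can compute a vector $c$ that satisfies $\|c-\theta\|\le R$ with probability at least $(\tau/D)^{O(k\log(1/\tau))}$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $|\Gamma(\theta)|\ge\tau$, $\|c-\theta\|\le R$ and $w\sim\mathcal N(c,\frac\tau{4D}\openone)$, then $|\Gamma(w)|^2\ge8\eta^2$ with probability at least $8\eta^2$.
\end{lemma}

The last shows that it is safe to stop when there is none.

\begin{lemma}\label{lem:stop}
If $|\Gamma(w)|\le\tau$ whenever $\|w\|\le\Xi$, then $|\E[rh]|\le10\sqrt\tau$ for every perceptron $h$.
\end{lemma}

The outer loop is potential-based agnostic boosting~\cite{KK,Fel}, with a final comparison in the style of~\cite{GHKRW}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\tau=(CQ)^{-2}$. Take $k=\lceil\log_2(1/\tau)\rceil$ in the smoothed case and $k=s$ in the smooth case, and let $B=2k^{3/2}/\sigma$ as in Lemma~\ref{lem:width}. For a large constant $C$, which may depend on $s$, we have $\tau\le\min(1/B,1/400)$ and $10\sqrt\tau\le\epsilon/(2A)$.

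Suppose that in some round $|\Gamma(\theta)|\ge\tau$ for some $\|\theta\|\le\Xi$. By Lemmas~\ref{lem:center} and~\ref{lem:gauss}, a suitable $K=(D/\tau)^{O(m+k\log(1/\tau))}$ yields a $w$ with $|\Gamma(w)|^2\ge8\eta^2$, except with probability $\eta^2/20$. One of the four associated functions then has $\E[rg]\ge2\eta$. With $\poly(K,1/\eta)$ examples, all estimates in the round are accurate except with probability $\eta^2/20$. So with probability at least $2/3$, neither failure occurs in any round. Assume this from now on.

Let $\Phi(t)=(1+t^2)/2$ for $|t|\le1$, and $\Phi(t)=|t|$ otherwise. The potential $\E[\Phi(H)-yH]$ is nonnegative and starts at $1/2$. The derivative $\Phi'$ is the clipping function, which is $1$-Lipschitz. Every update has $\E[rg]\ge\eta$, so it lowers the potential by at least $2\eta\E[rg]-\eta^2/2\ge\eta^2$. Hence the algorithm returns before it runs out of rounds.

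When it returns, $|\Gamma(w)|<\tau$ for all $\|w\|\le\Xi$, and $\E[r\sign H]\ge-2\eta\ge-\tau$. Since $y=P+2r$,
\[
\err(\sign H)=\tfrac12\E[1-|P|]-\E[r\sign H]\le\tfrac12\E[1-|P|]+\tau .
\]
For a network $F$ of weight $A$, Lemma~\ref{lem:stop} gives $|\E[rF]|\le\epsilon/2$. Pointwise, $\max(1,|F|)-PF\ge1-|P|$. Therefore
\[
\ell(F)=\tfrac12\E[\max(1,|F|)-PF]-\E[rF]\ge\tfrac12\E[1-|P|]-\epsilon/2 ,
\]
which proves the error bound.

The function $H$ has a circuit of size $\poly(D,1/\eta)$. The total time is therefore $(D/\tau)^{O(B^2\tau^{-8/k}+k\log(1/\tau))}$. In the smoothed case $\tau^{-8/k}\le256$, and in the smooth case $\tau^{-8/k}=(CQ)^{16/s}$. This gives the two bounds.
\end{proof}

\section{Simulating quantum examples from classical ones}\label{sec:sim}
One might hope to replace smoothness by log-concavity, or to allow coherent label noise. We now show that neither is possible. The reason is that correlation with the labels is quadratic in the amplitudes. It can survive in small random fluctuations whose mean is zero, and such fluctuations are of no more use than classical samples.

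Partition the domain into countably many cells $C$ with probabilities $p_C\le\kappa$. Attach an independent random variable $\omega_C$ to each cell. Let $v_0$ and $d(C,\omega)$ be real vectors in the space of examples, with $\|v_0\|\le1$, $\|d(C,\omega)\|\le3$ and $\E\,d(C,\omega_C)=0$ for every $C$. We compare
\begin{equation}\label{eq:vv}
v=v_0+\sum_C\sqrt{p_C}\,d(C,\omega_C)\qquad\text{with}\qquad
v'=v_0+\frac1{\sqrt M}\sum_{j=1}^Md(C_j,\omega_j).
\end{equation}
Here the pairs $(C_j,\omega_j)$ are independent, $C_j$ has law $(p_C)$, and given $C_j=C$ the variable $\omega_j$ has the law of $\omega_C$. The two vectors need not be close, but a learner does almost as well with the second as with the first.

\begin{lemma}\label{lem:clt}
Suppose that $1/2\le\|v\|^2\le2$ always. Let $f(\Psi)$ be the probability that an algorithm making $T$ calls to $U_\Psi$ returns an output in a fixed set. Then
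\[
\E\big[f(v'/\|v'\|)\,\mathbf 1_{\|v'\|\ge1/2}\big]\ge\E f(v/\|v\|)-O\big(T^3(\sqrt\kappa+1/\sqrt M)\big).
\]
\end{lemma}

The proof is Lindeberg's replacement method~\cite{Lin}. The lemma plays a role similar to that of Zhandry's small-range distributions for random oracles~\cite{Zha}.

In both applications we start from a classical law of $(x,y)$. The variable $\omega_C$ consists of a label $y_C$, drawn from the law of $y$ given $x\in C$, together with independent coins. So one classical example supplies one pair $(C_j,\omega_j)$. This leads to Algorithm~\ref{alg:2}.

\begin{algorithm}[t]
\caption{Running a quantum learner on classical examples}\label{alg:2}
\begin{algorithmic}
\STATE Draw $M=\Theta(T^6)$ classical examples and form the pairs $(C_j,\omega_j)$.
\STATE Build a circuit for $U_{v'/\|v'\|}$.
\STATE Run the learner with this circuit for $T$ steps, obtaining $h$.
\STATE Return $h'$, which resamples $x$ from the marginal restricted to its cell and then applies $h$.
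\end{algorithmic}
\end{algorithm}

In our applications, $v_0$ and each $d(C,\omega)$ are linear combinations of $O(1)$ efficiently preparable states with bounded coefficients. If $\|v'\|\ge1/2$, a linear combination of unitaries~\cite{CW} produces $v'/\|v'\|$ with amplitude $\Omega(M^{-1/2})$. Fixed-point amplitude amplification~\cite{GSLW} then prepares it, with the correct phase and to error $\delta$, in $O(\sqrt M\log(1/\delta))$ repetitions. Reflecting in $(e-v'/\|v'\|)/\sqrt2$ gives the required unitary. Over $\R^D$ the basic states are products of explicit piecewise smooth functions of one variable. They are prepared to inverse polynomial accuracy on a grid, with the lower digits left in uniform superposition. We make the total implementation error at most $0.01$.

Let $\bar y(x)$ be the mean label over the cell that contains $x$. Then
\begin{equation}\label{eq:round}
\E[yh']=\E[\bar yh].
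\end{equation}
For Gaussian $x$ we take the cells to be cubes of side $\lambda$. The cubes cut by a hyperplane lie within distance $\lambda\sqrt D$ of it, so they have mass at most $\lambda\sqrt D$. Thus every perceptron $h^*$ satisfies
\begin{equation}\label{eq:cut}
\E[\bar yh^*]\ge\E[yh^*]-2\lambda\sqrt D .
\end{equation}

Our first application concerns rough densities. Let $\varphi$ be the standard Gaussian density. Let $\mathcal P_s$ consist of the densities $e^W\varphi$ with $W\in C^s$ and $\|\nabla^jW\|_F\le1/4$ everywhere for $0\le j\le s$. They are strongly log-concave and $(s,\frac12)$-smooth. They are also subgaussian, since $e^{1/4}(m-1)^{m/2}\le m^{m/2}$.

\begin{theorem}\label{thm:rough}
For every $s\ge2$ there is $c_s>0$ such that the following holds for all large $D$ and all $\epsilon_0\in(0,1)$. Suppose that a learner with running time $T\le2^D$ attains excess error $\epsilon=c_s(\epsilon_0/D)^{7s}$ with probability $2/3$ from quantum examples~\eqref{eq:ex}, for every $p\in\mathcal P_s$ and every fixed labeling. Then a quantum algorithm with running time $\poly(T,D,1/\epsilon_0)$ attains excess error $\epsilon_0$ with probability $3/5$ from classical examples with Gaussian inputs and arbitrary labels.
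\end{theorem}

\begin{proof}
Let $\lambda$ be the largest power of two below $\epsilon_0/(2^7D)$. We may take $\kappa=2^{-7D}(\epsilon_0/D)^D$. Put $\Delta=\lambda\epsilon_0/(100D)$. Choose a $\lambda$-periodic $C^s$ function $\beta_1:\R\to[0,1]$ that vanishes near $\lambda\mathbb Z$, equals $1$ at distance more than $\Delta$ from $\lambda\mathbb Z$, and has $j$th derivative $O_s(\Delta^{-j})$ for $j\le s$. Let $\beta(x)=\prod_i\beta_1(x_i)$. Then
\[
\Pr_\varphi[\beta\ne1]\le4D\Delta/\lambda=\epsilon_0/25,\qquad
\|\nabla^j\beta\|_F=O_s\big((D/\epsilon_0)^{3s}\big)\quad(j\le s).
\]
Let $\zeta=c'_s(\epsilon_0/D)^{3s}$ for a small constant $c'_s$, and choose $c_s$ so that $\epsilon\le\zeta^2\epsilon_0/100$.

In each cell draw $n_C\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$, and put $g_C=2n_C^2-1$. Then
\begin{equation}\label{eq:mom}
\E n_C=\E g_C=\E[g_Cn_C]=0,\qquad\E[g_Cn_C^2]=\tfrac12 .
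\end{equation}
Define
\[
v=\sum_C\int_C\sqrt{\varphi(x)}\,\big(1+\zeta n_C\beta(x)\big)\ket x\ket{y_Cg_C}\,dx .
\]
Its squared norm $Z$ lies between $(1-\zeta)^2$ and $(1+\zeta)^2$. The state $v/\|v\|$ is a quantum example with a fixed labeling. Its density is $e^W\varphi$ with $W=2\log(1+\zeta n_C\beta)-\log Z$. Since $\beta$ vanishes near cell boundaries, $W\in C^s$. For small $c'_s$, the chain rule shows that the density is in $\mathcal P_s$.

By~\eqref{eq:mom}, $\E v=\sqrt\varphi\otimes\ket+/\sqrt2$, whatever the labels are. Take this as $v_0$, and let $d(C,\omega_C)$ be the restriction of $v-v_0$ to $C$, divided by $\sqrt{p_C}$. Then $v$ has the form~\eqref{eq:vv}.

In this instance, $Z$ times the correlation of $h$ with the labels is
\[
S(h)=\sum_Cy_Cg_C\int_C\varphi\,(1+\zeta n_C\beta)^2h .
\]
By~\eqref{eq:mom}, its mean is $\frac{\zeta^2}2\E_\varphi[\bar y\beta^2h]$. The summands are independent and bounded by $4p_C$. By Hoeffding's inequality, a deviation of $\delta=\zeta^2\epsilon_0/50$ has probability at most $2e^{-\delta^2/(32\kappa)}$. Fix a perceptron $h^*$ within $\epsilon_0/2$ of optimal for the classical law. The learner has fewer than $2^{T+1}$ possible outputs. So for large $D$, with probability $0.99$, no such deviation occurs for any of them or for $h^*$.

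A successful output has $S(h)\ge S(h^*)-4\epsilon$, which then implies
\[
\E[\bar y\beta^2h]\ge\E[\bar y\beta^2h^*]-0.16\epsilon_0 .
\]
Removing $\beta^2$ from both sides costs $0.08\epsilon_0$. By~\eqref{eq:round} and~\eqref{eq:cut}, $\E[yh']\ge\E[yh^*]-\epsilon_0$. So $h'$ has excess error at most $\epsilon_0$ for the classical law.

The set of outputs $h$ with this last property does not depend on the variables $\omega_C$. The learner reaches it from $v$ with probability at least $2/3-0.01$. Since $T^3\sqrt\kappa\le2^{-D/2}$, Lemma~\ref{lem:clt} shows that Algorithm~\ref{alg:2} reaches it with probability at least $3/5$.
\end{proof}

With coherent label noise, the marginal need not be altered at all, and only a constant factor is lost in the error.

\begin{theorem}\label{thm:coh}
There is a constant $c>0$ with the following property. Let $p$ be a distribution on $D$-bit strings whose state $\sum_x\sqrt{p(x)}\ket x$ has a known circuit of size $\poly(D)$, and let excess error be measured against an arbitrary class of Boolean functions. Suppose that a learner with running time $T$ attains excess error $\epsilon$ with probability $2/3$ from every example~\eqref{eq:coh} with marginal $p$, and that $\max_xp(x)\le c(\epsilon/T)^6$. Then a quantum algorithm with running time $\poly(T,D,1/\epsilon)$ attains excess error $20\epsilon$ with probability $3/5$ from $O(T^6)$ classical examples with marginal $p$.

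The same conclusion holds for perceptrons under the standard Gaussian, with no restriction on $T$.
\end{theorem}

\begin{proof}
Put $\kappa=c(\epsilon/T)^6$. The cells are single points or, in the Gaussian case, dyadic cubes of side $\lambda\le\min(\kappa,\epsilon/(10\sqrt D))$. In each cell draw
\[
(a_C,b_C)=\big(\tfrac{24}{25},\tfrac7{25}\big)\text{ with probability }\tfrac{15}{22},\qquad
(a_C,b_C)=\big(\tfrac45,-\tfrac35\big)\text{ with probability }\tfrac7{22}.
\]
Then $\E a_C=10/11$, $\E b_C=0$ and $\E[2a_Cb_C]=c_0:=84/1375$. Let $\ket C$ be the normalized restriction of $\sqrt p$ to $C$, and put
\[
v=\sum_C\sqrt{p_C}\,\ket C\otimes\big(a_C\ket++y_Cb_C\ket-\big).
\]
The two label amplitudes $(a_C\pm y_Cb_C)/\sqrt2$ are positive, and their squares sum to $1$. So $v$ is an example~\eqref{eq:coh} with marginal $p$, and its mean label on $C$ is $2a_Cb_Cy_C$. It has the form~\eqref{eq:vv} with
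\[
v_0=\tfrac{10}{11}\sqrt p\otimes\ket+,\qquad
d(C,\omega_C)=\ket C\otimes\big((a_C-\tfrac{10}{11})\ket++y_Cb_C\ket-\big).
\]

The correlation of $h$ with the labels of $v$ is a sum of independent terms bounded by $p_C$, and its mean is $c_0\E[\bar yh]$. Fix $h^*$ in the class within $\epsilon$ of optimal for the classical law. For small $c$, Hoeffding's inequality shows that with probability $0.99$ the correlation is within $\epsilon/10$ of its mean for $h^*$ and for every possible output. A successful output then satisfies
\[
c_0\E[\bar yh]\ge c_0\E[\bar yh^*]-2.2\epsilon .
\]
By~\eqref{eq:round}, and by~\eqref{eq:cut} in the Gaussian case, the excess error of $h'$ is at most $1.1\epsilon/c_0+\epsilon+\epsilon/10<20\epsilon$. Since $T^3\sqrt\kappa\le\sqrt c$, Lemma~\ref{lem:clt} finishes the proof as before.
\end{proof}

The noise rate in this construction varies from point to point. That is essential: for a constant rate below $1/2$, the $\ket-$ component of~\eqref{eq:coh} is proportional to the noiseless one, and Fourier sampling still works. We can now collect the bounds announced in the introduction.

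\begin{corollary}\label{cor}
Consider agnostic learning of perceptrons.
\begin{enumerate}
\item For quantum examples from subgaussian $(s,\frac12)$-smooth densities, exponent $16/s$ is attainable. Under the LWE assumption, exponent $1/(15s)$ is not, even on $\mathcal P_s$.
\item Under the LWE assumption, no exponent $a<2$ is attainable with coherent label noise and Gaussian inputs.
\item A $\poly(D,1/\epsilon)$-time learner with coherent label noise and uniform inputs on $\{\pm1\}^D$ yields a polynomial-time quantum algorithm that distinguishes classical examples of a parity, with any fixed noise rate below $1/2$, from randomly labeled ones.
\end{enumerate}
\end{corollary}

\begin{proof}
A learner yields a distinguisher, because its hypothesis can be tested on fresh examples, and under random labels every hypothesis has error $1/2$.

The upper bound in (1) is Theorem~\ref{thm:upper} with $A=1$. For the lower bound, apply Theorem~\ref{thm:rough} with $\epsilon_0=1/D$, so that $\epsilon=c_sD^{-14s}$. Exponent $1/(15s)$ gives $T=2^{O(D^{14/15}\log D)}$, which contradicts Fact~\ref{fact}.

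For (2), apply Theorem~\ref{thm:coh} with $\epsilon=1/(\sqrt D\log D)$. Then $T=2^{O(D^{a/2}\log^3D)}$, which again contradicts Fact~\ref{fact}.

For (3), we use an observation from~\cite{KKMS}. Two adjacent thresholds of $\sum_{i\in S}x_i$ differ exactly on a middle layer. That layer has mass $\Omega(D^{-1/2})$, and the parity on $S$ is constant on it. So one of these perceptrons, or its negation, has correlation $\Omega(D^{-1/2})$ with the noisy parity. Apply Theorem~\ref{thm:coh} with $\epsilon=1/D$.
\end{proof}

\section{Conclusion}
Quantum examples reduce the cost of training a perceptron on non-separable data from exponential in $1/\epsilon$ to quasi-polynomial, and they do so without knowledge of the input distribution. The resource behind this speedup is smoothness of the amplitudes. With $s$ derivatives the optimal exponent has order $1/s$. Log-concavity cannot replace smoothness, and adversarial noise in the label amplitudes removes the speedup altogether.

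Theorems~\ref{thm:upper}--\ref{thm:coh} are unconditional, whereas the time lower bounds need cryptographic assumptions. The comparison is with random classical examples, and we claim no separation from membership queries. Our hypothesis is a general circuit and need not be a perceptron. We have not determined the constant in $\Theta(1/s)$, nor the best power of the logarithm for smoothed inputs.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Rescale so that $\sigma=1$, and write $\partial_u=\ip u\nabla$. By Plancherel's theorem,
\[
\int\ip u\xi^{2k}|\hat\psi(\xi)|^2d\xi=\E\big[(\partial_u^k\psi/\psi)^2\big]
\]
as forms in $u$. The bounds below also hold at lower orders. Taking $L$ to be an evaluation, they show that the derivatives are square integrable, which justifies this identity. For a random form $q$ of degree $k$, put $N(q)=(\E L(q^2))^{1/2}$. This is a seminorm, and conditional expectation does not increase it. We must show that $N(\partial_u^k\psi/\psi)\le(2k^{3/2})^k$.

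\emph{Smoothed case.} Let $x=z+g$, and let $g'$ be another independent standard Gaussian. Since $\varphi(g+tu)/\varphi(g)=\E_{g'}e^{t\ip u{-g+ig'}}$, we have
\[
m_j:=\partial_u^jp/p=\E\big[\ip u{-g+ig'}^j\mid x\big].
\]
Fa\`a di Bruno's formula gives $\partial_u^k\psi/\psi=\sum_\pi a_{|\pi|}\prod_{J\in\pi}m_{|J|}$. Here $\pi$ ranges over partitions of $\{1,\ldots,k\}$, and $a_l=\prod_{i=0}^{l-1}(\frac12-i)$. We have $|a_l|\le l!$. Also $\sum_\pi|\pi|!\le k^k$, because an ordered partition determines a distinct map from $\{1,\ldots,k\}$ to itself.

Write each product of the $m_j$ as one conditional expectation, using copies of $(g,g')$ that are independent given $x$. Expand it into $2^k$ terms and take real parts. This expresses $\partial_u^k\psi/\psi$ as a combination, with total absolute coefficient at most $(2k)^k$, of forms $\E[\prod_{l=1}^k\ip u{v_l}\mid x]$. Each $v_l$ is marginally a standard Gaussian.

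By a theorem of Hurwitz~\cite{Hur}, $\frac1k\sum_lt_l^{2k}-\prod_lt_l^2$ is a sum of squares. Hence
\[
N\Big(\prod_l\ip u{v_l}\Big)^2\le L\big(\E\ip ug^{2k}\big)\le(2k-1)!!\le k^k .
\]
The triangle inequality gives the bound $(2k)^kk^{k/2}$, as required.

\emph{Smooth case.} Let $V_j=\partial_u^j\log p$, and write $q\preceq q'$ if $q'-q$ is a sum of squares. For $j\ge2$ we have $V_j=a^TXb$, where $a=u^{\otimes\lfloor j/2\rfloor}$, $b=u^{\otimes\lceil j/2\rceil}$ and $\|X\|\le1$. Lagrange's identity gives $V_j^2\preceq\|a\|^2\|Xb\|^2\preceq\|u\|^{2j}$. Also $-V_2\preceq\|u\|^2$.

The gradient of $\log p$ grows at most linearly, and $p$ has all moments. We may therefore integrate by parts:
\[
\E V_1^{2l}=-(2l-1)\E[V_1^{2l-2}V_2]\preceq(2l-1)\|u\|^2\,\E V_1^{2l-2}.
\]
Thus $\E V_1^{2l}\preceq(2l-1)!!\,\|u\|^{2l}$. Now $\partial_u^k\psi/\psi=\sum_\pi2^{-|\pi|}\prod_{J\in\pi}V_{|J|}$. If $\pi$ has $l$ singletons, the square of its product is $\preceq V_1^{2l}\|u\|^{2k-2l}$. So each product has $N\le k^{k/2}$, and there are at most $k^k$ partitions.
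\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
\emph{Step 1: the samples contain a cluster.} Let $\mu(\xi)=|\hat\psi(\xi-\theta)|^2$ and $\nu=\E_y|\widehat{r\psi}|^2$, where $\E_y$ averages over the labeling if it is random. Both have integral at most $1$. By Plancherel's theorem and Cauchy--Schwarz,
\[
\tau\le|\Gamma(\theta)|\le\int\sqrt{\mu\nu}\le\Big(2\int\min(\mu,\nu)\Big)^{1/2}.
\]
Let $\rho_0=2\sqrt DB/\tau$. The width bound gives $\int\|\xi-\theta\|^2\mu\le DB^2$. So $\mu$ has mass at most $\tau^2/4$ outside the ball of radius $\rho_0$ about $\theta$, and $\min(\mu,\nu)$ has mass at least $\tau^2/4$ inside it.

Make $n=\lceil1000(4D/\tau^2)^{2k}\rceil$ trials. Each trial attempts to prepare $r\psi$ and Fourier samples it with $\rho=\Xi+\rho_0$. A failed preparation is recorded as $\tilde\xi_i=0$. On accepted trials the underlying frequency $\xi_i$ has sub-probability density $\nu/2$.

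For the analysis, call trial $i$ an \emph{inlier} if it is accepted, $\|\xi_i-\theta\|\le\rho_0$, $\|\tilde\xi_i-\xi_i\|\le1$, and an auxiliary coin of bias $\min(1,\mu(\xi_i)/\nu(\xi_i))$ lands heads. A trial is an inlier with probability at least $\tau^2/16$, and the sub-probability density of $\xi_i$ on that event is at most $\mu$. Let $I$ be the set of inliers and let $\alpha=\tau^2/32$. By Chebyshev's inequality, $|I|\ge\alpha n$ with probability at least $0.9$.

The tensor $X=\frac1n\sum_{i\in I}(\xi_i-\theta)^{\otimes2k}$ satisfies $\E\|X-\E X\|_F^2\le\rho_0^{4k}/n\le B^{4k}/1000$. So $\|X-\E X\|_F\le B^{2k}$ with probability at least $0.9$. Then~\eqref{eq:frob} and the width bound give $\frac1n\sum_{i\in I}|\xi_i-\theta|_L^{2k}\le2B^{2k}$ for all $L$. Put $b=3B$. By Minkowski's inequality, with probability at least $0.8$,
\begin{equation}\label{eq:inl}
|I|\ge\alpha n\qquad\text{and}\qquad\frac1n\sum_{i\in I}|\tilde\xi_i-\theta|_L^{2k}\le b^{2k}\quad\text{for all }L\in\mathcal L_k .
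\end{equation}

\emph{Step 2: decoding.} Assume~\eqref{eq:inl}. What remains is list-decodable mean estimation~\cite{KS}. We give a short version based on differences of pairs, an idea from~\cite{DKKPP}. For $Y\in[0,1]^{n\times n}$ put
\[
\mathcal M(Y)=\max_{L\in\mathcal L_k}\frac1{n^2}\sum_{i,j}Y_{ij}|\tilde\xi_i-\tilde\xi_j|_L^{2k},\qquad
\Lambda=\frac{32(2b)^{2k}}{\alpha^2}.
\]
The function $\mathcal M$ is convex, monotone and subadditive, and semidefinite programming gives its values and subgradients. Using the ellipsoid method, find a $Y$ that maximizes $n^{-2}\sum_{i,j}Y_{ij}-\mathcal M(Y)/\Lambda$ to within $\alpha^2/32$.

Comparison with the zero matrix gives $\mathcal M(Y)\le2\Lambda$. By~\eqref{eq:inl} and the triangle inequality, $\mathcal M(\mathbf 1_{I\times I})\le(2b)^{2k}$. Comparison with the entrywise maximum of $Y$ and $\mathbf 1_{I\times I}$ therefore gives
\[
\frac1{n^2}\sum_{i,j\in I}(1-Y_{ij})\le\frac{\alpha^2}{16}.
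\]
Let $\delta_j=|I|^{-1}\sum_{i\in I}Y_{ij}$. The average of $1-\delta_j$ over $j\in I$ is at most $1/16$. Hence $\delta_j\ge3/4$ for at least $3\alpha n/4$ indices $j$. For a unit vector $u$, writing $\tilde\xi_j-\theta=(\tilde\xi_j-\tilde\xi_i)+(\tilde\xi_i-\theta)$ gives
\begin{equation}\label{eq:del}
\frac1n\sum_j\delta_j\ip u{\tilde\xi_j-\theta}^{2k}\le\frac{2^{2k-1}(2\Lambda+b^{2k})}\alpha\le\frac{33(4b)^{2k}}{\alpha^3}.
\end{equation}

Draw $t=\lceil8\ln(4n)\rceil$ indices $i_1,\ldots,i_t$ uniformly and independently. Let $S=\{j:\frac1t\sum_lY_{i_lj}\ge\frac12\}$, and output the mean $c$ of the $\tilde\xi_j$ with $j\in S$, or $0$ if $S$ is empty. With probability at least $\alpha^t$, all the indices lie in $I$. Given this, Hoeffding's inequality shows that with probability at least $1/2$ all $n$ averages are within $1/4$ of the corresponding $\delta_j$. Then $|S|\ge3\alpha n/4$, and $\delta_j\ge1/4$ on $S$. By Jensen's inequality and~\eqref{eq:del},
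\[
\ip u{c-\theta}^{2k}\le176(4b)^{2k}/\alpha^4\quad\text{for every unit }u .
\]
So $\|c-\theta\|\le54b\alpha^{-2/k}=R$. The success probability is at least $0.4\alpha^t=(\tau/D)^{O(k\log(1/\tau))}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $a=\tau/(4D)$ and $\gamma(x)=e^{-a\|x\|^2/2}$, and define $X_j=\E[r\gamma e^{-i\ip cx}x^{\otimes j}]$. Since $\E\|x\|^2\le2D$, inserting $\gamma$ into $\Gamma(\theta)$ changes it by at most $\tau/4$. Replacing $e^{i\ip{c-\theta}x}$ by its Taylor polynomial of degree $m-1$ changes it by at most
\[
\frac{\E|\ip{c-\theta}x|^m}{m!}\le\Big(\frac{eR}{\sqrt m}\Big)^m\le2^{-m}\le\frac\tau4 .
\]
Therefore $\sum_{j<m}R^j\|X_j\|_F/j!\ge\tau/2$. On the other hand, for an independent copy $(x',r')$,
\[
\E_w|\Gamma(w)|^2=\E\big[rr'e^{-i\ip c{x-x'}}\gamma(x)\gamma(x')e^{a\ip x{x'}}\big]=\sum_{j\ge0}\frac{a^j}{j!}\|X_j\|_F^2 .
\]
The expansion is justified because $\gamma(x)\gamma(x')e^{a|\ip x{x'}|}\le1$. By Cauchy--Schwarz,
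\[
\frac{\tau^2}4\le\E_w|\Gamma(w)|^2\sum_{j<m}\frac{(R^2/a)^j}{j!}\le a^{-m}e^{R^2}\,\E_w|\Gamma(w)|^2 .
\]
Since $m\ge29R^2\ge29$, we have $\frac{\tau^2}4e^{-R^2}\ge a^m$. Hence $\E_w|\Gamma(w)|^2\ge a^{2m}=16\eta^2$. The claim follows because $|\Gamma|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Constant perceptrons are covered by $|\Gamma(0)|\le\tau$. Otherwise write $h=\sign Z$, where $Z=\ip ux-t$ and $\|u\|=1$. If $|t|\ge\tau^{-1/2}$, then $h$ is constant outside an event of probability $2\tau$, so $|\E[rh]|\le5\tau$.

Suppose now that $|t|<\tau^{-1/2}$, so that $\E|Z|\le3\tau^{-1/2}$. The density of $Z$ is at most half its total variation, and hence at most $\frac12\int|\partial_up|\le\|\partial_u\psi\|_2\le B$. For $Z\ne0$,
\[
\sign Z=\frac2\pi\int_0^\infty\frac{\sin\omega Z}\omega\,d\omega .
\]
We bound the contributions of three ranges of $\omega$ to $\E[rh]$. The range $[0,\tau^2]$ contributes at most $\frac2\pi\tau^2\E|Z|\le2\tau$. The part from $[\Xi,\infty)$ is pointwise at most $\min(1,2/(\Xi|Z|))$ in absolute value. Splitting at $|Z|=\tau/B$ shows that it contributes at most $4\tau$. In the middle range $|\E[r\sin\omega Z]|\le|\Gamma(\omega u)|\le\tau$, so its contribution is at most $\tau\ln(B/\tau^4)\le5\tau\ln(1/\tau)$. Since $\ln(1/\tau)\le2(\tau^{-1/2}-1)$, the total is at most $10\sqrt\tau$.
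\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Defer all measurements to the end. Then $f(z)$ is a matrix element of a product of fixed contractions and $2T$ factors $U_z$, possibly controlled. The formula $U_z=\openone-(e-z)(e-z)^\dagger$ extends $f$ to a polynomial in the real vector $z\perp e$. At a unit vector $z$ we have $\|U_z\|=1$. There the first derivatives of $U_z$ in unit directions have norm at most $2\sqrt2$, the second derivatives have norm at most $2$, and the third derivatives vanish. By the product rule, the $j$th derivative of $f$ at a unit vector has norm at most $(6T)^j$.

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[\frac12,2]$ and vanishes outside $[\frac14,4]$. Let $G(z)=\chi(\|z\|^2)f(z/\|z\|)$. On the shell $\frac14\le\|z\|^2\le4$, the first three derivatives of $\|z\|^2$ and $z/\|z\|$ are bounded by absolute constants. So the $j$th derivative of $G$ is $O(T^j)$ everywhere for $j\le3$, independently of the dimension.

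Let $X_1,X_2,\ldots$ be the random summands of either vector in~\eqref{eq:vv}. They are independent and have mean zero. Let $N_i$ be independent centered Gaussian vectors with the same covariances. Then
\[
\E\|N_i\|^3\le3(\E\|N_i\|^2)^{3/2}\le3\E\|X_i\|^3 .
\]
Replace $X_i$ by $N_i$, one index at a time, and expand $G$ to second order about the sum of the other terms. The terms of order zero, one and two have equal expectations. So the replacement changes $\E G$ by $O(T^3\E\|X_i\|^3)$. Countable sums are handled by passing to the limit, since they converge in mean square and $G$ is Lipschitz.

The sum of the third moments is at most $27\sqrt\kappa$ for $v$ and at most $27/\sqrt M$ for $v'$. Both vectors have mean $v_0$ and covariance $\sum_Cp_C\,\E[d(C,\omega_C)d(C,\omega_C)^T]$, so both processes end at the same Gaussian law. Hence
\[
|\E G(v)-\E G(v')|=O\big(T^3(\sqrt\kappa+1/\sqrt M)\big).
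\]
Finally, $G(v)=f(v/\|v\|)$ and $G(v')\le f(v'/\|v'\|)\mathbf 1_{\|v'\|\ge1/2}$.
\end{proof}

\end{document}
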